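# Minimax inference for Lévy-driven moving average processes with an unknown kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the Lévy density of the process driving a continuous-time moving average, observed with step $\Delta\to0$ up to time $T\to\infty$. The kernel is unknown. It has exponential tails and a Fourier transform of size $|\omega|^{-b}$, $b\ge1$, with arbitrary phase. For an $r$-smooth density we show that the minimax rate in the uniform norm is, up to a factor $T^{o(1)}$,
$$T^{-r/(2r+1)}+\Delta^{r/3}+\Delta^{2}\quad\text{if } b=1,\qquad\qquad T^{-r/(2r+1)}+\Delta^{r/2}\quad\text{if } b\ge2,\ r\le4b .$$
Thus smoother kernels make the problem easier, and in the second case not knowing the kernel leaves the exponent unchanged. When the first term dominates, our estimator is asymptotically equivalent to the kernel estimator built from the unobserved jumps, and it yields confidence bands of the same width.

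## 1. Introduction

A Lévy-driven moving average is a stationary process
$$Z_t=\int_{\mathbb R}K(t-s)\,dL_s, \tag{1.1}$$
obtained by passing a two-sided Lévy process $L$ through a deterministic filter $K$; see Rajput and Rosiński [16] for the integral. Ornstein–Uhlenbeck processes, CARMA processes and gamma-kernel models have this form. The Lévy measure $\nu$ of $L$ describes the sizes of the shocks, and $K$ describes the response to one shock. Usually neither is known.

We ask how accurately the density of $\nu$ can be recovered from $Z_\Delta,\dots,Z_{n\Delta}$. The nonparametric work on this question that we know of takes $K$ as given. Belomestny, Panov and Woerner [3] invert the marginal law of $Z$ by a Mellin transform for fixed $\Delta$, and Glück, Roth and Spodarev [10] treat random fields. Belomestny, Orlova and Panov [2] found an explicit inversion for $K_\alpha(t)=(1-\alpha|t|)_+^{1/\alpha}$. Our starting point is the paper of Belomestny, Ivanova and Orlova [1], which carries the high-frequency bands of Kato and Kurisu [13] over to $K_\alpha$. With bandwidth $h$ and $\Delta\lesssim h^3$, their bands have width $(\log n/(n\Delta h^3))^{1/2}$. In their theorems the observations of $Z$ are replaced by those of an auxiliary limiting Lévy process.

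For unknown kernels, second-order methods consistently recover $K$ and the increments of $L$ in invertible CARMA models [5, 8]. In discrete time, Brillinger [4] and Lii and Rosenblatt [15] recover an arbitrary phase from higher-order spectra. A sampled process (1.1) poses a further difficulty: because of aliasing, the apparent size of a jump depends on where it falls between two observation times.

We work with the observations of $Z$ itself and with a nonparametric class of unknown kernels. The driver may have a Brownian part and small jumps of any activity. We determine how the minimax rate depends on $T=n\Delta$ and $\Delta$ jointly. For $b\ge2$, a case which includes $K_\alpha$, the position of a jump inside its sampling interval can be read from the data and its effect removed. The bandwidth can then go down almost to $\Delta^{1/2}$, the limit familiar from direct observation of $L$ [12, 13]. For $b=1$ we prove that the limit is $\Delta^{1/3}$, and that an unknown kernel adds an exact non-identifiability of size $\Delta^2$.

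Section 2 describes the model and the estimator. Section 3 states the results and the cases left open. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Set-up

Write $\varphi_f(\omega)=\int e^{\mathrm i\omega t}f(t)\,dt$ and $\|f\|_I=\sup_I|f|$. The process $L$ has mean $\gamma=\mathsf EL_1$, Gaussian variance $\sigma^2$, Lévy measure $\nu$ and jumps $J_s=L_s-L_{s-}$. Its cumulants of order $m\ge3$ are $c_m=\int x^m\nu(dx)$. We suppose that
$$T=n\Delta\to\infty,\qquad \Delta=T^{-\theta+o(1)}\quad\text{for some }\theta\in(0,\infty).$$
Fix a nondegenerate compact interval $I$ and a bounded open interval $I'\supset I$ with $0\notin\overline{I'}$. Fix $b\ge1$, $r>1$ and a large constant $A$. Let $p$ be the integer with $p<r\le p+1$, and put
$$q_b=\max(2,\,4-b).$$

**Assumption 1.** The model belongs to the class $\mathcal P$ defined by the following conditions.

1. $\int K=1$, $|K(t)|\le Ae^{-|t|/A}$, and $A^{-1}\le(1+|\omega|)^b|\varphi_K(\omega)|\le A$ for all real $t,\omega$.
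2. $|\gamma|+\sigma^2+\int x^2e^{|x|/A}\nu(dx)\le A$ and $c_4\ge1/A$.
3. On $I'$ the measure $\nu$ has a density, also written $\nu$, whose Hölder norm of order $r$ is at most $A$.

The condition $\int K=1$ fixes the constant factor that could otherwise be moved between $K$ and $L$.

Let $W$ be a smooth function supported in $[-1,1]$, with $\int W=1$ and vanishing moments of orders $1,\dots,p$. Put $W_h=h^{-1}W(\cdot/h)$, where
$$h=T^{-\beta+o(1)},\qquad 0<\beta<\min\Bigl\{\frac1{2p+1},\ \frac\theta{q_b},\ \frac{2b\theta}p\Bigr\}. \tag{2.1}$$
Choose $\kappa\in(0,1/20)$ so small that $\varepsilon=T^{-\kappa}$ eventually satisfies
$$h\le\varepsilon^2,\qquad \Delta\le\varepsilon^5h^{q_b},\qquad (Th)^{-1/2}+\Delta^{2b}\le\varepsilon h^p. \tag{2.2}$$
The remaining parameters are
$$\ell=\log^2T,\quad w=\Delta\lceil\varepsilon^2h^2/\Delta\rceil,\quad \Omega=\frac1{\varepsilon w},\quad \Lambda=\varepsilon^{-2},\quad \varrho=\frac1{\lceil\varepsilon^{1/2}/h\rceil},$$
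$$M=\lceil4/\kappa\rceil,\quad m_0=2M+4,\quad \mathcal M=\{m_0,m_0+2,\dots,m_0+2p\}.$$
Let $\zeta$ be smooth and even, with $1_{[-1/2,1/2]}\le\zeta\le1_{[-1,1]}$. We use three stretches of the sample:
$$\mathcal T_1=(0,T/\ell],\qquad \mathcal T_2=(2T/\ell,3T/\ell],\qquad \mathcal T_3=(4T/\ell,T].$$
The last has length $T'=T(1-4/\ell)\sim T$.

**Step 1: the transfer function.** For grid points $t$ spaced $\Delta\lceil3\Lambda/\Delta\rceil$ apart, whose windows lie in $\mathcal T_1$, put
$$D_t(\omega)=\Delta\sum_j\zeta(j\Delta/\Lambda)e^{\mathrm i\omega j\Delta}Z_{t+j\Delta}.$$
For $\omega,\omega'\in[0,\Omega]$, let $B(\omega,\omega')$ be the empirical joint cumulant of $D_t(\omega)$, $D_t(\omega')$, $D_t(-\omega-\omega')$ and $D_t(0)$. Let $\Theta$ be its continuous argument with $\Theta(0,0)=0$. Define
$$\widehat k(\omega)=\Bigl|\frac{B(\omega,0)}{B(0,0)}\Bigr|^{1/2}\exp\Bigl\{\frac{\mathrm i}\Omega\int_0^\Omega\Theta(\omega,u)\,du-\frac{\mathrm i}\Omega\int_0^\omega\Theta(\Omega,u)\,du\Bigr\}, \tag{2.3}$$
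and $\widehat k(-\omega)=\overline{\widehat k(\omega)}$. Averaging the phase of a higher-order spectrum is an idea from [4, 15]. In the form (2.3), errors do not accumulate over the growing frequency band.

**Step 2: filtering.** Let $\phi(v)=(1,v)\,\zeta(v/6)\in\mathbb R^2$, and put
$$a(t)=\frac{\zeta(t/\ell^2)}{2\pi}\int_{-\Omega}^\Omega e^{\mathrm i\omega t}\,\frac{w\varphi_\phi(-w\omega)}{\widehat k(\omega)}\,d\omega,\qquad Y_j=\Delta\sum_l a(l\Delta)Z_{(j+l)\Delta}\in\mathbb R^2 .$$
Up to a common time shift, a jump of size $x$ at time $j\Delta+wv$ moves $Y_j$ by about $x\phi(v)$. So the first coordinate measures the size of the jump, and the ratio of the coordinates measures its time.

To remove the effect of the Brownian part and of the other jumps, we extrapolate from convolution powers, in the spirit of Duval [7]. With $d=\lceil5\ell^2/\Delta\rceil$, set
$$Y_j^{(i)}=\sum_{l=0}^{i-1}Y_{j+ld},\qquad \widehat\Pi(H)=\frac1w\sum_{i=1}^M\varpi_i\operatorname*{ave}_jH\bigl(Y_j^{(i)}\bigr),\qquad \varpi_i=\frac{(-1)^{i+1}}i\binom Mi . \tag{2.4}$$
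We write $\widehat\Pi_2$ or $\widehat\Pi_3$ when the average runs over all $j$ for which $Y_j^{(M)}$ uses only observations in $\mathcal T_2$ or $\mathcal T_3$, respectively.

**Step 3: calibration.** We now sort the jumps by their measured time and calibrate each group separately. Take a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(\cdot-k)=1$. For $1\le k\le1/\varrho$ and $m\in\mathcal M$, put
$$\chi_k(y)=\chi\Bigl(\frac{y_2}{\varrho y_1}-k\Bigr)1_{\{y_1\ne0\}},\qquad H_{k,m}(y)=\varrho^{-1}\chi_k(y)\,y_1^m .$$
Let $n_0=\lceil3\ell/\Delta\rceil$ and $S_{N,t}=\Delta\sum_{j=1}^NZ_{t+j\Delta}$. Using grid points $t$ spaced $3n_0\Delta$ apart, with windows in $\mathcal T_2$, let $\widehat c_m$ be the empirical $m$-th cumulant of $S_{2n_0,t}$ minus that of $S_{n_0,t}$, divided by $n_0\Delta$. Set
$$\widehat\mu_{k,m}=\frac{\widehat\Pi_2(H_{k,m})}{\widehat c_m},\qquad \widehat y_k=\Bigl(\frac{\widehat\mu_{k,m_0+2}}{\widehat\mu_{k,m_0}}\Bigr)^{1/2},\qquad \lambda_{kj}=\frac{\sqrt{1+jh}}{\widehat y_k}.$$
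Define weights $u_{k0},\dots,u_{kp}$ by the Vandermonde system
$$\sum_{j=0}^pu_{kj}\lambda_{kj}^m\,\widehat\mu_{k,m}=1,\qquad m\in\mathcal M. \tag{2.5}$$
The estimator is
$$\widehat\nu(x)=\widehat\Pi_3(H_x),\qquad H_x(y)=\sum_k\chi_k(y)\sum_{j=0}^pu_{kj}W_h(x-\lambda_{kj}y_1). \tag{2.6}$$
If any of these operations is undefined, we put $\widehat\nu=0$.

## 3. Main results

### 3.1. Oracle approximation and minimax rates

A statistician who saw the jumps of $L$ could use
$$\widetilde\nu(x)=\frac1{T'}\sum_{s\in\mathcal T_3}W_h(x-J_s).$$

**Theorem 1** (Oracle approximation). *Assume (2.1). There is a constant $C$ such that, for every $N$ and uniformly over $\mathcal P$, with probability $1-O(T^{-N})$,*
$$\|\widehat\nu-\widetilde\nu\|_I\le C\varepsilon^{1/5}\bigl(h^r+(Th)^{-1/2}\bigr)+C\Delta^{2b}.$$

Let $\mathcal R_n$ be the infimum of all $\delta$ for which some estimator $\check\nu$, based on $Z_\Delta,\dots,Z_{n\Delta}$, satisfies $\sup_{\mathcal P}\mathrm P\{\|\check\nu-\nu\|_I>\delta\}\le1/4$. Put
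$$\Gamma=\min\Bigl\{\frac r{2r+1},\ \frac{r\theta}{q_b},\ 2b\theta\Bigr\}. \tag{3.1}$$

**Theorem 2** (Minimax rates). *Let $A$ be sufficiently large.*

1. *For every $b\ge1$, $\mathcal R_n\le T^{-\Gamma+o(1)}$.*
2. *If $b=1$, then $\mathcal R_n=T^{-\Gamma+o(1)}$ for all $r$ and $\theta$. The same holds for $b\ge2$ whenever one of the first two terms attains the minimum in (3.1), and in particular for all $\theta$ if $r\le4b$.*
3. *If the first term in (3.1) is strictly the smallest, then $\mathcal R_n\asymp(\log T/T)^{r/(2r+1)}$ for every $b\ge1$. If $b=1$ and the third term is strictly the smallest, then $\mathcal R_n\asymp\Delta^2$.*
4. *If estimators may depend on $K$, and $b=1$ or $b\ge2$, then the minimax exponent is $\min\{r/(2r+1),\,r\theta/q_b\}$ for all $r$ and $\theta$.*

### 3.2. Confidence bands

Let $G_h(x)=h^{1/2}\int W_h(x-y)\,d\mathsf B_y$, where $\mathsf B$ is a Brownian motion. Let $c_h(1-\tau)$ be the $(1-\tau)$-quantile of $\|G_h\|_I$; it can be simulated without the data. Define
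$$\widehat{\mathcal C}_{1-\tau}(x)=\Bigl[\widehat\nu(x)\pm c_h(1-\tau)\sqrt{\widehat\nu(x)_+/(T'h)}\Bigr].$$

**Theorem 3** (Validity of the bands). *Assume (2.1), $\beta>1/(2r+1)$ and $4b\theta>1-\beta$. Uniformly over the models in $\mathcal P$ with $\inf_I\nu\ge1/A$,*
$$\mathrm P\bigl\{\nu(x)\in\widehat{\mathcal C}_{1-\tau}(x)\ \text{ for all }x\in I\bigr\}\to1-\tau,$$
*and the maximal width is $O_{\mathrm P}\bigl((\log n/(n\Delta h))^{1/2}\bigr)$.*

### Discussion of the sampling regimes

If the first term in (3.1) is strictly the smallest, any $\beta$ slightly above $1/(2r+1)$ is allowed in Theorem 3. At a given bandwidth, the band is narrower than that of [1] by a factor of order $h$. We do assume an exponential moment, where [1] assumes about six moments, and our tuning parameters are not data-driven.

The rates are worst-case rates over $\mathcal P$, and the least favourable kernels for $b=1$ depend on $\Delta$. Parts 2 and 4 of Theorem 2 show that for $b=1$ the term $\Delta^2$ is the cost of not knowing the kernel.

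In two coarse-grid cases we do not claim that $\Gamma$ is sharp. One is $1<b<2$, when the first term in (3.1) is not minimal. The other is $b\ge2$ and $r>4b$, when the third term is strictly the smallest.

## 4. Examples

After normalisation, each of the following kernels satisfies Assumption 1.

- The kernel $K_\alpha$, $0<\alpha<1$, has $b=2$. Indeed $K_\alpha''=k_\alpha-2\delta_0$, where $k_\alpha(t)=(1-\alpha)(1-\alpha|t|)^{1/\alpha-2}1_{\{|t|<1/\alpha\}}$ has integral $2$. Hence $\omega^2\varphi_{K_\alpha}(\omega)=\int(1-\cos\omega t)k_\alpha(t)\,dt$ is positive for $\omega\neq0$ and tends to $2$.
- The kernel $e^{-\lambda|t|}$ has $b=2$. The gamma kernel $t^{b-1}e^{-\lambda t}1_{\{t>0\}}$ has order $b$, for any $b\ge1$.
- A CARMA kernel whose two polynomials have no zeros on the imaginary axis has $b$ equal to the difference of their degrees. It need be neither causal nor invertible.

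For example, take $r=2$. For $b\ge2$ the oracle exponent $2/5$ is attainable if and only if $\Delta\le n^{-2/7+o(1)}$. For $b=1$ it is attainable if and only if $\Delta\le n^{-3/8+o(1)}$.

## 5. Proofs

All bounds hold for large $n$, uniformly over $\mathcal P$. We write $O(T^{-\infty})$ for a quantity that is $O(T^{-N})$ for every $N$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(T^{-\infty})$. We write $X\prec a$, or $X=O_\prec(a)$, if $|X|\le T^\delta a$ w.o.p. for every $\delta>0$, and we use this for deterministic $X$ too. Such bounds survive maxima over polynomially many indices.

We first regularise the kernel. Let $K^\circ$ be the multiple of $(K\zeta(2\,\cdot/\ell))*\zeta(e^\ell\,\cdot)$ with integral one. It is smooth, supported in $[-\ell,\ell]$, and bounded by $Ce^{-|t|/A}$. The inequality $1+|\omega|\le(1+|\omega-u|)(1+|u|)$, the exponential tails of $K$ and Plancherel's theorem give
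$$\begin{gathered}|\varphi_{K^\circ}(\omega)|\lesssim(1+|\omega|)^{-b}(1+e^{-\ell}|\omega|)^{-2},\\ \|K-K^\circ\|_2+\sup_{|\omega|\le\pi/\Delta}|\varphi_K(\omega)-\varphi_{K^\circ}(\omega)|=O(T^{-\infty}).\end{gathered} \tag{5.1}$$
Until the last paragraph of Section 5.1, we suppose that the data are generated by $K^\circ$, and we write $K$ for this kernel. The three stretches are then independent.

**Lemma 4.** *For $|\operatorname{Re}z|\le\pi/\Delta$ and $|\operatorname{Im}z|\le c/\ell$, with $c$ small,*
$$|\varphi_K(z)|\asymp(1+|z|)^{-b},\qquad|\varphi_K'(z)|\lesssim\ell(1+|z|)^{-b}.$$
*With $\omega_k=\omega+2\pi k/\Delta$, the function*
$$P(\omega,s):=\Delta\sum_je^{\mathrm i\omega j\Delta}K(j\Delta-s)=\sum_k\varphi_K(\omega_k)e^{\mathrm i\omega_ks} \tag{5.2}$$
*is bounded. For $|\omega|\le\pi/\Delta$ and $0\le\varsigma\le b-1$,*
$$\sum_{k\ne0}|\omega_k|^\varsigma|\varphi_K(\omega_k)|\lesssim\ell\Delta^{b-\varsigma}. \tag{5.3}$$

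*Proof.* For $|y|\le1/\ell$, the function $\varphi_K'(\cdot+\mathrm iy)$ is the transform of $K$ times $\mathrm ite^{-yt}\zeta(t/2\ell)$. The transform of the second factor has $L^1((1+|\omega|)^bd\omega)$-norm $O(\ell)$. This proves the derivative bound, which extends the two-sided bound from the real axis to the strip. Formula (5.2) is Poisson summation, and boundedness follows from the tails of $K$. Finally, (5.3) follows from (5.1) and $\sum_{k\ge1}k^{-1}(1+e^{-\ell}k)^{-2}\lesssim\ell$. ∎

**Lemma 5.** *There is a deterministic $t_0=O(\ell)$ such that*
$$\sup_{|\omega|\le\Omega}\bigl|\widehat k(\omega)e^{\mathrm i\omega t_0}/\varphi_K(\omega)-1\bigr|\prec\varepsilon^2 .$$

*Proof.* We have $D_t(\omega)=\int d_\omega(s-t)\,dL_s$, where
$$d_\omega(s)=\frac\Lambda{2\pi}\int\varphi_\zeta(\Lambda u)P(\omega+u,s)\,du$$
vanishes for $|s|>\Lambda+\ell$. The range $|u|>1$ contributes $O(T^{-\infty})$. Since $\Omega\Delta\le\varepsilon^2$, Lemma 4 gives, for $|\omega|\le2\Omega$,
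$$d_\omega(s)=\varphi_K(\omega)e^{\mathrm i\omega s}\bigl\{\zeta(s/\Lambda)+O(\ell\varepsilon^2)\bigr\}.$$
The joint cumulant of four integrals $\int f_i\,dL$ is $c_4\int f_1f_2f_3f_4$.

The windows are independent, and there are $\asymp T/(\ell\Lambda)$ of them. Every $L^N$-norm of $D_t(\omega)/\varphi_K(\omega)$ is $O(\Lambda)$. By Rosenthal's inequality, the empirical fourth cumulants of these normalised variables have error $O_\prec(\Lambda^{9/2}T^{-1/2})$, and $\Lambda^{9/2}T^{-1/2}\le1=\Lambda\varepsilon^2$. The bound is uniform in the frequencies, by a grid argument, because the Lipschitz constants are polynomial in $T$ w.o.p. Therefore
$$B(\omega,\omega')=c_4\Lambda\|\zeta\|_4^4\;\varphi_K(\omega)\varphi_K(\omega')\overline{\varphi_K(\omega+\omega')}\,\bigl(1+O_\prec(\varepsilon^2)\bigr).$$
This proves the claim for the modulus.

Let $\vartheta$ be the continuous argument of $\varphi_K$ with $\vartheta(0)=0$. Then $\Theta=\Theta_0+O_\prec(\varepsilon^2)$, where $\Theta_0(\omega,\omega')=\vartheta(\omega)+\vartheta(\omega')-\vartheta(\omega+\omega')$. Direct integration gives
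$$\int_0^\Omega\Theta_0(\omega,u)\,du-\int_0^\omega\Theta_0(\Omega,u)\,du=\Omega\vartheta(\omega)-\omega\vartheta(\Omega).$$
Take $t_0=\vartheta(\Omega)/\Omega$. It is $O(\ell)$ because $|\vartheta'|\lesssim\ell$. ∎

From now on we condition on the first stretch, on the event that the supremum in Lemma 5 is at most $\varepsilon^{3/2}$. On the other stretches,
$$Y_j=\int f(s-j\Delta)\,dL_s,\qquad f(s)=\Delta\sum_la(l\Delta)K(l\Delta-s),$$
where $f$ is smooth and supported in $[-2\ell^2,2\ell^2]$. Put $g(v)=f(wv-t_0)$ and $\mathsf e=g-\phi$. The next lemma is the origin of the exponent $q_b$.

**Lemma 6.** *For all $v,v',s$,*
$$|\mathsf e(v)|\le\varepsilon,\qquad|\mathsf e(v)-\mathsf e(v')|\le\varepsilon\,(h+|v-v'|),\qquad\frac\Delta w\sum_j|f(s-j\Delta)|^2\lesssim1 .$$
*In particular $\int|g|^2\lesssim1$.*

*Proof.* In the definition of $a$, split $1/\widehat k$ into $e^{\mathrm i\omega t_0}/\varphi_K$ and a remainder.

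For the first part and $|t|\ge\ell^2/2$, move the contour by $\pm\mathrm ic/\ell$, using Lemma 4. The horizontal segment contributes $O(T^Ce^{-c\ell/3})$. The vertical segments contribute $O(T^{-\infty})$, since $w\Omega=1/\varepsilon$. So the taper $\zeta(t/\ell^2)$ changes this part by $O(T^{-\infty})$, uniformly in $t$.

For every $N$, the spectral density of the remainder is $O(\varepsilon^{3/2}w(1+|\omega|)^b(1+w|\omega|)^{-N})$. Tapering convolves it with a rapidly decreasing approximate identity, which preserves this bound. The frequencies outside $[-\Omega,\Omega]$ then contribute $O(T^{-\infty})$. Hence
$$a(t)=\frac1{2\pi}\int_{-\Omega}^\Omega e^{\mathrm i\omega t}\mathsf a(\omega)\,d\omega+O(T^{-\infty}),\qquad f(s)=\frac1{2\pi}\int_{-\Omega}^\Omega\mathsf a(\omega)P(\omega,s)\,d\omega+O(T^{-\infty}),$$
for a function $\mathsf a$ satisfying
$$\bigl|\mathsf a(\omega)\varphi_K(\omega)-we^{\mathrm i\omega t_0}\varphi_\phi(-w\omega)\bigr|\lesssim\varepsilon^{3/2}w(1+w|\omega|)^{-N}.$$

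The term $k=0$ of (5.2) contributes to $g$ the function $\phi$, plus an error of $C^1$-norm $O(\varepsilon^{3/2})$. Let $R(v)$ be the contribution of the other terms, and put $\varsigma=3-q_b=\min(1,b-1)$. We have $\int|\mathsf a|\lesssim w^{-b}$, and (2.2) gives $\Delta/w\le\varepsilon^3h^{1-\varsigma}$. By (5.3), $|R|\lesssim\ell\varepsilon^3$ and
$$|R(v)-R(v')|\lesssim\ell(\Delta/w)^{b-\varsigma}|v-v'|^\varsigma\le\ell\varepsilon^3h^{1-\varsigma}|v-v'|^\varsigma\le\ell\varepsilon^3(h+|v-v'|).$$
This proves the first two bounds.

For the third, use $P(\omega,s-j\Delta)=e^{-\mathrm i\omega j\Delta}P(\omega,s)$, the bound $|P(\omega,s)|\le2|\varphi_K(\omega)|$ for $|\omega|\le\Omega$, and Parseval's identity in $j$. The $O(T^{-\infty})$ error is harmless, because only polynomially many terms are nonzero. Integrating over $s\in[0,\Delta]$ gives the last claim. ∎

We record three consequences of Lemma 6.

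First, let $|v|>3$ and $|t|\le2$. Then $|\phi(v)|\lesssim|\phi_2(v)-t\phi_1(v)|$, and so
$$|g(v)|\lesssim|g_2(v)-tg_1(v)|+\varepsilon. \tag{5.4}$$

Second, on $[-3,3]$ the function $\mathsf t=g_2/g_1$ satisfies
$$\mathsf t(v)=v+O(\varepsilon),\qquad\mathsf t(v)-\mathsf t(v')=v-v'+O\bigl(\varepsilon(h+|v-v'|)\bigr). \tag{5.5}$$

Third, choose $v_k\in[-3,3]$ with $\mathsf t(v_k)=k\varrho$. Let $\mu_k$ be the image under $g_1$ of the measure $\varrho^{-1}\chi_k(g(v))1_{\{|v|\le3\}}dv$. By (5.5), only points with $|v-v_k|\le2\varrho$ contribute, and for these $\chi_k(g(v))=\chi((v-v_k)/\varrho)+O(\varepsilon)$. Since $\int\chi=1$ and $\varepsilon\varrho\le\varepsilon^{1/2}h$,
$$\mu_k(\mathbb R)=1+O(\varepsilon),\qquad|y-g_1(v_k)|\lesssim\varepsilon^{1/2}h\quad\text{for }y\in\operatorname{supp}\mu_k. \tag{5.6}$$

Define the measure $\Pi$ by
$$\Pi(H)=\iint H(x'g(v))\,\nu(dx')\,dv .$$
Let $Y$ denote any $Y_j^{(i)}$ with $i\le M$. The contributions $z=x'g(v)$ of the individual jumps of $L$ to $Y$ will be called its *atoms*. They form a Poisson process of intensity $iw\Pi$. Mecke's formula states that, for $F\ge0$,
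$$\mathsf E\sum_zF(z,Y-z)=iw\int\mathsf EF(z,Y)\,\Pi(dz). \tag{5.7}$$

**Lemma 7.**

1. *$\mathsf E|Y|^2\lesssim(\ell\varepsilon h)^2$. Moreover, w.o.p. $|Y|\le\ell(h+\max|z|)$, the maximum being over the atoms.*
2. *For fixed $m\ge2$, every $L^N$-norm of $\frac\Delta w\sum_{0\le j\le1/\Delta}|Y_j^{(i)}|^m$ is $O_\prec(1)$.*
3. *Let $(X_j)$ be stationary, with $X_j$ determined by the increments of $L$ within distance $O(\ell^2)$ of $j\Delta$. Suppose that $\mathsf E|X_0|\prec a$ and that every $L^N$-norm of $\Delta\sum_{0\le j\le1/\Delta}|X_j|$ is $O_\prec(a')$, where $1/T\le a\le a'\le T$. Then the average of $X_j$ over a time span of length at least $T/(2\ell)$ equals $\mathsf EX_0+O_\prec(\sqrt{aa'/T}+a'/T)$.*

*Proof.* (1) The variance of $Y$ is $O(w)$. Its mean is $O(\ell\sqrt w)$, by the Cauchy–Schwarz inequality. The number of atoms with $|z|>h$ is Poisson with mean $O(w/h^2)=o(1)$, so it is at most $\ell$ w.o.p. Their sum has mean $O(w/h)$. Removing them leaves an infinitely divisible vector with mean $O(h)$, variance $O(h^2)$ and atoms bounded by $h$. Its norm divided by $h$ has a bounded exponential moment, so its norm is at most $\ell h$ w.o.p.

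(2) For $m=2$ the sum equals $|\int G\,dL|^2$ for a vector-valued function $G$. By Lemma 6, $|G|\lesssim1$, and $G$ is supported on an interval of length $O(\ell^2)$. The moment–cumulant formula bounds each moment of the sum by a polynomial in the integrals $\int|G|^k$, independently of the dimension. For $m>2$, note also that every $L^N$-norm of $Y$ is bounded. Hence every $L^N$-norm of $\max_j|Y_j^{(i)}|$ is $O_\prec(1)$.

(3) Let $U$ be a sum $\Delta\sum X_j$ over a time block of length at most one. Interpolation between $L^1$ and $L^N$ gives $\mathsf EU^2\prec aa'$. Split the blocks into $O(\ell^2)$ families of independent blocks. Apply Rosenthal's inequality, with arbitrarily large exponent, to each family. ∎

**Lemma 8.** *Let $H\in C^{2M+2}(\mathbb R^2)$ vanish at $0$ together with its first two derivatives. Suppose that $|\nabla^jH(y)|\lesssim h^{-1-j}(1+|y|)^m$ for $j\le2M+2$ and some fixed $m$. Then $\mathsf E\widehat\Pi(H)=\Pi(H)+O(1/T)$.*

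*Proof.* Let $Y(t)$ be the Lévy process with $Y(1)\overset d=Y_0$, so that $Y(i)\overset d=Y_j^{(i)}$. Its generator $\mathcal A$ has drift $O(\ell\varepsilon h)$, Gaussian covariance $O(\varepsilon^2h^2)$ and fully compensated jump measure $w\Pi$. It commutes with derivatives. By Taylor's formula, each application of $\mathcal A$ uses two derivatives and multiplies the assumed bounds by $O(\ell\varepsilon)$.

Put $F(t)=\mathsf EH(Y(t))$. Dynkin's formula gives
$$F(0)=0,\qquad F'(0)=w\Pi(H),\qquad\sup_{t\le M}|F^{(M+1)}(t)|\lesssim h^{-1}(\ell\varepsilon)^{M+1}.$$
The rule $F'(0)=\sum_i\varpi_iF(i)$ is exact for polynomials of degree at most $M$ that vanish at $0$. The bias is therefore $O(w^{-1}h^{-1}(\ell\varepsilon)^{M+1})=O(1/T)$. ∎

The function $H_{k,m}$ is homogeneous of degree $m\ge2M+4$ and smooth away from $0$, and $\varrho\ge h$. So Lemma 8 applies to it. Put
$$\eta=\varepsilon^{1/5}(Th)^{-1/2}+\Delta^{2b}\le\varepsilon h^p .$$

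**Lemma 9.** *W.o.p., $\widehat\mu_{k,m}=\int y^m\mu_k(dy)+O(\eta)$ for all $k$ and all $m\in\mathcal M$.*

*Proof.* *The denominator.* Write $S_{N,0}=\int F_N\,dL$, and let $N\ge n_0$. Then $F_{N+1}(s)$ equals $F_N(s)$ for $s\le3\ell/2$, equals $F_N(s-\Delta)$ for $s\ge3\ell/2+\Delta$, and equals $P(0,s)$ in between. By telescoping, the population version of $\widehat c_m$ is
$$c_m\cdot\frac1\Delta\int_0^\Delta P(0,s)^m\,ds. \tag{5.8}$$
The bounded periodic function $P(0,\cdot)$ has mean $1$ and variance $\sum_{k\ne0}|\varphi_K(2\pi k/\Delta)|^2\lesssim\Delta^{2b}$. The windows are independent, so
$$\widehat c_m=c_m+O(\Delta^{2b})+O_\prec(T^{-1/2}).$$
Also $c_m\asymp1$, by Assumption 1(2) and Hölder's inequality.

*The mean of the numerator.* By (5.4), $|g(v)|\lesssim\varepsilon$ whenever $|v|>3$ and $\chi_k(g(v))\ne0$. Hence
$$\Pi(H_{k,m})=c_m\int y^m\mu_k(dy)+O(\varrho^{-1}\varepsilon^{m-2}).$$
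The last error is $O(1/T)$, and so is the bias in Lemma 8.

*The fluctuation of the numerator.* We show that $\mathsf EH_{k,m}(Y)\prec w$. Let $l(y)=y_2-k\varrho y_1$. For $\delta\ge h$,
$$\int|g|^m1_{\{|l(g)|\le\delta\}}\,dv\lesssim\delta. \tag{5.9}$$
Indeed, inside $[-3,3]$ the set $\{|l(g)|\le\delta\}$ has diameter $O(\delta)$, by Lemma 6. Outside, (5.4) bounds the integral by $C\min(1,\delta+\varepsilon)^{m-2}\int|g|^2\lesssim\delta$.

We work on the event of Lemma 7(1), whose complement contributes $O(T^{-\infty})$. If no atom exceeds $h$ in norm, then $H_{k,m}(Y)\le\varrho^{-1}(2\ell h)^m\le w$. Otherwise the largest atom $z$ satisfies $|Y|\le2\ell|z|$. In that case $\chi_k(Y)\ne0$ implies $|l(z)|\le2\ell\varrho|z|+2|Y-z|$. Apply (5.7), and then (5.9) with $\delta=C\ell\varrho+2|Y|/|x'|$. This gives
$$\mathsf EH_{k,m}(Y)\prec w+\frac w\varrho\int|x'|^m\Bigl(\varrho+\frac{\mathsf E|Y|}{|x'|}\Bigr)\nu(dx')\prec w .$$
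Lemma 7(3) now applies to $X_j=w^{-1}H_{k,m}(Y_j^{(i)})\ge0$, with $a=1$ and $a'=1/\varrho$. The fluctuation is $O_\prec((T\varrho)^{-1/2})=O_\prec(\varepsilon^{1/4}(Th)^{-1/2})$. ∎

We now also condition on the second stretch, on the event of Lemma 9. By (5.6),
$$\widehat y_k=g_1(v_k)+O(\varepsilon^{1/2}h),\qquad|\lambda_{k0}y-1|\lesssim\varepsilon^{1/2}h,\qquad|\lambda_{kj}y-1|\lesssim h\quad(y\in\operatorname{supp}\mu_k). \tag{5.10}$$

**Lemma 10.** *We have $u_{kj}=1_{\{j=0\}}+O(\varepsilon^{1/2})$. Uniformly in $x\in I$,*
$$\Pi(H_x)=\mathsf E\widetilde\nu(x)+O(\eta+\varepsilon^{1/2}h^r).$$

*Proof.* For $0\le t\le p$, let $Q(t)=\int(y/\widehat y_k)^{m_0+2t}\mu_k(dy)$. By (5.6) and (5.10), $1/Q=1+O(\varepsilon)$, and $(1/Q)^{(i)}=O((\varepsilon^{1/2}h)^i)$ for $i\ge1$. With $u_j'=u_{kj}(1+jh)^{m_0/2}$, the system (2.5) reads
$$\sum_ju_j'(1+jh)^t=1/Q(t)+O(\eta),\qquad t=0,\dots,p.$$
Take the $i$-th forward difference at $t=0$ and divide by $h^i$. Since $\eta\le\varepsilon h^p$, we obtain $\sum_ju_j'j^i=1_{\{i=0\}}+O(\varepsilon^{1/2})$ for $0\le i\le p$. The matrix $(j^i)$ is fixed and invertible, which proves the first claim.

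If $|v|>3$ and $H_x(x'g(v))\ne0$, then $|x'|\gtrsim1/\varepsilon$ by (5.4). The support of $g$ has polynomial length and $\nu$ has an exponential moment, so these points contribute $O(T^{-\infty})$. Thus
$$\Pi(H_x)=\varrho\sum_{k,j}u_{kj}\int F_x(\lambda_{kj}y)\,\mu_k(dy)+O(T^{-\infty}),\qquad F_x(y)=\frac1y\int W_h(x-u)\,\nu(u/y)\,du .$$
The function $F_x$ has bounded Hölder norm of order $r$ in a fixed neighbourhood of $1$, and $F_x(1)=\mathsf E\widetilde\nu(x)$. Expanding $u^{-m_0/2}F_x(\sqrt u)$ at $u=1$ gives
$$F_x(y)=\sum_{m\in\mathcal M}\mathsf f_my^m+O(|y-1|^r),\qquad|\mathsf f_m|\lesssim1,\qquad\sum_m\mathsf f_m=F_x(1).$$
By (2.5) and Lemma 9, the polynomial contributes $F_x(1)+O(\eta)$. By (5.10) and the first claim, the remainder contributes $O(\varepsilon^{1/2}h^r)$. ∎

It follows that $H_x$ satisfies the hypotheses of Lemma 8 and is supported in a fixed annulus around $0$. We compare $H_x(Y_j^{(i)})$ with
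$$V_j^{(i)}=\sum_{l=0}^{i-1}\sum_s1_{\{0<s+t_0-(j+ld)\Delta\le w\}}W_h(x-J_s).$$

**Lemma 11.** *Uniformly in $x\in I$, $\ \mathsf E|H_x(Y_j^{(i)})-V_j^{(i)}|\prec\varepsilon^{1/2}w$.*

*Proof.* We compare both terms with $\sum_zH_x(z)$, the sum over the atoms of $Y=Y_j^{(i)}$.

For $|v|\le3$, Lemma 10 and (5.10) give
$$H_x(x'g(v))=W_h(x-x')\sum_k\chi_k(g(v))+O\bigl(\varepsilon^{1/2}h^{-1}1_{\{|x-x'|\le Ch\}}\bigr).$$
By (5.5), the sum over $k$ differs from $1_{(0,1]}(v)$ only on a set of measure $O(\varepsilon)$. The range $|v|>3$ is negligible, as in Lemma 10. Since $\nu$ is bounded on $I'$,
$$\mathsf E\Bigl|\sum_zH_x(z)-V_j^{(i)}\Bigr|\lesssim\varepsilon^{1/2}w,\qquad\Pi(|H_x|)\lesssim1 .$$

Let $S=\operatorname{supp}H_x$. We claim that, for all $\delta\ge0$,
$$\Pi\bigl\{|z|>\ell^{-2},\ \operatorname{dist}(z,S)\le\delta\bigr\}\lesssim\ell^4(h+\delta). \tag{5.11}$$
For $\delta$ above a small constant, this is Chebyshev's inequality. For smaller $\delta$, let $z=x'g(v)$ be within $\delta$ of $S$. Then, for some $k$,
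$$z_2/z_1=k\varrho+O(\varrho+\delta),\qquad z_1=x\widehat y_k+O(h+\delta).$$
By (5.4), we have $|v|\le3$ apart from a set of measure $O(T^{-\infty})$. Then (5.5) gives $|v-v_k|\lesssim\varrho+\delta$. Lemma 6 and (5.10) give $|g_1(v)-\widehat y_k|\lesssim h+\delta$. Hence $|x'-x|\lesssim h+\delta$, which proves (5.11).

On the event of Lemma 7(1), both $H_x(Y)$ and $\sum_zH_x(z)$ vanish unless some atom exceeds $\ell^{-2}$ in norm. Their difference is therefore at most
$$\sum_{|z|>\ell^{-2}}\Bigl\{Ch^{-2}|Y-z|\,1_{\{\operatorname{dist}(z,S)\le|Y-z|\}}+\sum_{z'\ne z}|H_x(z')|\Bigr\},$$
where the inner sum runs over the other atoms. By (5.7) and (5.11), the expectation of this bound is
$$O_\prec\bigl(wh^{-2}\,\mathsf E[\,|Y|(h+|Y|)\,]+w^2\bigr)=O_\prec(\varepsilon w).$$
The exceptional event contributes $O(T^{-\infty})$. ∎

### 5.1. Proof of Theorem 1

Put $X_j^{(i)}=w^{-1}(H_x(Y_j^{(i)})-V_j^{(i)})$. Since $w/\Delta$ is an integer, $\sum_jV_j^{(i)}$ counts each jump in $\mathcal T_3$ exactly $iw/\Delta$ times, except within distance $O(\ell^2)$ of the ends. Also $\sum_ii\varpi_i=1$. Hence
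$$\widehat\nu(x)-\widetilde\nu(x)=\sum_i\varpi_i\operatorname*{ave}_jX_j^{(i)}+O_\prec\bigl((Th)^{-1}\bigr).$$
We have $\mathsf EV_j^{(i)}=iw\,\mathsf E\widetilde\nu(x)$. By Lemmas 8 and 10, the sum on the right therefore has mean $O(\eta+\varepsilon^{1/2}h^r)$.

We apply Lemma 7(3) with $a=\varepsilon^{1/2}$ and $a'=1/h$. Its first hypothesis is Lemma 11. For the second, use $|H_x(y)|\lesssim|y|^2/h$ with Lemma 7(2), and bound the block sum of $\frac\Delta w|V_j^{(i)}|$ by $C/h$ times a Poisson variable of bounded mean. The fluctuation is thus
$$O_\prec\bigl(\varepsilon^{1/4}(Th)^{-1/2}+(Th)^{-1}\bigr).$$
Both estimators have polynomial Lipschitz constants in $x$ w.o.p., so the bounds are uniform on $I$. This proves the theorem for data generated by $K^\circ$.

It remains to return to the true kernel, keeping the same $L$ and hence the same $\widetilde\nu$. Both kernels have integral one. By (5.1) and Chebyshev's inequality, the two samples differ by $O(T^{-\infty})$ w.o.p. The estimator is a composition of a bounded number of maps. On the events used above, their inputs are at most $T^C$ w.o.p. The quantities $|B|$, $|\widehat k|$, $\widehat c_m$ and $\widehat\mu_{k,m}$ are at least $T^{-C}$, and the matrices in (2.5) have inverses of norm $O(h^{-p})$. So each map is $T^{C'}$-Lipschitz in a $T^{-C'}$-neighbourhood of its input, for some $C'$. The two estimates therefore differ by $O(T^{-\infty})$. ∎

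### 5.2. Proof of Theorem 2

**Upper bounds.** Taylor's formula, and Bernstein's inequality for Poisson integrals applied on a grid, give
$$\|\widetilde\nu-\nu\|_I\lesssim h^r+(\log T/(Th))^{1/2}$$
with probability tending to one. Every $\beta<\Gamma/r$ satisfies (2.1), so Theorem 1 proves part 1. In the two cases of part 3, the choices $h=(\log T/T)^{1/(2r+1)}$ and $h=\Delta^{2/r}$ satisfy (2.1) and give the stated orders.

The term $\Delta^{2b}$ enters the proof of Theorem 1 only through (5.8). If $K$ is known, divide $\widehat c_m$ by the second factor in (5.8), computed from $K^\circ$. This removes $\Delta^{2b}$ throughout, together with the last restriction in (2.1), and proves the upper bound in part 4.

**Lower bounds.** Let $\nu_0\ge0$ be smooth, compactly supported in $\mathbb R\setminus\{0\}$, and equal to $1$ near $\overline{I'}$. In (a)–(c), $L$ is a standard Brownian motion plus a compound Poisson process with Lévy density $\nu_0$ or
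$$\nu_1=\nu_0+ch^r\zeta^{(N)}\bigl((\cdot-x_0)/h\bigr),\qquad x_0\in I,\quad N\ge1 .$$
For $c=c(N)$ small, both satisfy Assumption 1. They have the same total mass, and $\|\nu_1-\nu_0\|_I\asymp h^r$.

Let $K^{[b]}$ be the normalised version of $t^{b-1}e^{-t}\zeta(t/R)1_{\{t>0\}}$. The removed tail tends to zero in the Schwartz topology as $R\to\infty$. So $K^{[b]}$ satisfies Assumption 1 for a fixed large $R$.

**(a) $\mathcal R_n\gtrsim(\log T/T)^{r/(2r+1)}$.** With the kernel $K^{[b]}$, the data are a function of the increments of $L$ on an interval of length $T+R$. Take $h=(\log T/T)^{1/(2r+1)}$ and $\asymp1/h$ disjointly supported perturbations. The Kullback–Leibler divergence of each perturbed jump process from the unperturbed one is $O(c^2Th^{2r+1})=O(c^2\log T)$. For small $c$, Fano's method [17, Theorem 2.5] gives the claim.

For (b) and (c) we hide the perturbation in the Brownian part. Given $\mathsf c\in\mathbb R^n$, put
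$$f=\sum_j\mathsf c_jK(j\Delta-\cdot),\qquad \mathsf C(\omega)=\sum_j\mathsf c_je^{\mathrm i\omega j\Delta}.$$
The Brownian part of $\sum_j\mathsf c_jZ_{j\Delta}$ has variance $\|f\|_2^2=\frac1{2\pi}\int|\mathsf C\varphi_K|^2$. Suppose that vectors $\mathsf v_l\in\mathbb R^n$ satisfy
$$\sigma_*^2\sum_l\langle\mathsf c,\mathsf v_l\rangle^2\le\|f\|_2^2\quad\text{for all }\mathsf c. \tag{5.12}$$
Then the Brownian part of the sample is distributed as $\sigma_*\sum_l\xi_l\mathsf v_l$ plus an independent Gaussian vector, where the $\xi_l$ are independent standard normal variables.

To check (5.12) we use Sobolev's inequality. For a partition of $\mathbb R$ into intervals $E$ of length $\delta$,
$$\sum_E\sup_E|F|^2\le2\delta^{-1}\|F\|_2^2+2\delta\|F'\|_2^2. \tag{5.13}$$
The jump times have the same law under $\nu_0$ and $\nu_1$. With probability tending to one, each unit interval in $[-2T,2T]$ contains at most $\ell$ of them, also after rounding to the grid. We restrict attention to such configurations.

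**(b) $\mathcal R_n\ge\Delta^{r/2}T^{-o(1)}$ for $b>1$.** Use $K^{[b]}$, and condition on the jump times $s_l$. Write $f=\sum_ke^{2\pi\mathrm iks/\Delta}f_k$, where each $f_k$ has spectrum in $[-\pi/\Delta,\pi/\Delta]$. Since $\mathsf C$ is periodic, $\|f_k\|_2\lesssim(1+|k|)^{-b}\|f\|_2$. Apply (5.13) with $\delta=\Delta$ to each $f_k$, and sum over $k$ by Minkowski's inequality. This gives
$$\sum_lf(s_l)^2\lesssim\ell\Delta^{-1}\|f\|_2^2 .$$
So (5.12) holds for $\mathsf v_l=(K(j\Delta-s_l))_j$, with $\sigma_*^2\asymp\Delta/\ell$.

The sample is therefore obtained from the $O(T\ell)$ independent variables $J_{s_l}+\sigma_*\xi_l$ by a randomisation common to both hypotheses. Move the $N$ derivatives in $\nu_1-\nu_0$ onto the Gaussian density. Each of these variables then has total variation distance $O((h/\sigma_*)^N)$ between the hypotheses. For $\epsilon>0$, take $h=\sigma_*T^{-\epsilon}$ and $N>2/\epsilon$. The distance between the two sample laws tends to zero, so $\mathcal R_n\gtrsim h^r$.

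**(c) $\mathcal R_n\ge\Delta^{r/3}T^{-o(1)}$ for $b=1$.** Let $Q$ be the distribution function of a smooth density that is positive exactly on $(0,1)$. Put
$$\lambda=\Delta^{-2/3},\qquad\delta_*=c_0\Delta^{1/3},\qquad a_j=e^{-j\Delta}1_{\{j\ge0\}},\qquad a_j'=e^{-\lambda j\Delta}1_{\{j\ge0\}}.$$
For $j\in\mathbb Z$ and $0\le u<1$, define
$$K((j+u)\Delta)=e^{-u\Delta}(a_j-a_j')+\bigl(1+\delta_*Q^{-1}(u)\bigr)a_j' .$$
The difference $K(t)-e^{-t}1_{\{t\ge0\}}$ has total variation $O(\delta_*/(\lambda\Delta))=O(c_0)$ and $L^1$-norm $O(c_0\Delta)$. Its transform is therefore $O(c_0/(1+|\omega|))$. For small $c_0$, the kernel $K/\!\int\!K$ satisfies Assumption 1 with $b=1$. We ignore the normalising constant, which only rescales the data.

The Gaussian covariance matrix of the sample is at least $c\Delta$ times the identity. The jumps before time $-T$ contribute a vector of expected norm $O(\sqrt n\,e^{-T})$. Deleting them thus changes the law of the sample by $o(1)$ in total variation.

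A remaining jump of size $x$ at time $(i-u)\Delta$ adds to $Z_{j\Delta}$ the amount
$$Ua_{j-i}'+V(a-a')_{j-i},\qquad U=x\bigl(1+\delta_*Q^{-1}(u)\bigr),\quad V=xe^{-u\Delta}.$$
Condition only on the integers $i_l$ attached to the jumps. The pairs $(x,u)$ are then i.i.d., with $u$ uniform and independent of $x$.

Let $\mathsf v_l=((a-a')_{j-i_l})_j$. Summing the two geometric series shows that $\langle\mathsf c,\mathsf v_l\rangle=F(i_l\Delta)$, for a function $F$ with
$$|\varphi_F(\omega)|\lesssim\frac{\lambda\,|\mathsf C(\omega)|}{(1+|\omega|)(\lambda+|\omega|)}\,1_{\{|\omega|\le\pi/\Delta\}}.$$
By (5.13) with $\delta=1/\lambda$, we get $\sum_lF(i_l\Delta)^2\lesssim\ell\lambda\|f\|_2^2$. So (5.12) holds with $\sigma_*\asymp\Delta^{1/3}\ell^{-1/2}$, which is eventually less than $\delta_*$. The sample is thus a common randomisation of the independent pairs $(U,V+\sigma_*\xi)$.

Given $x$, such a pair has density
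$$\mathsf p_x(y,y')=\frac{Q'(t)}{\delta_*|x|}\cdot\frac1{\sqrt{2\pi}\,\sigma_*}\exp\Bigl\{-\frac{(y'-xe^{-\Delta Q(t)})^2}{2\sigma_*^2}\Bigr\},\qquad t=\frac{y/x-1}{\delta_*}.$$
For $x\in I'$ and on the support, the $j$-th $x$-derivative of $Q'(t)$ is $O(\delta_*^{-j})$. That of $xe^{-\Delta Q(t)}$ is $O(\delta_*^{1-j})$ for $j\ge1$. Hence $\|\partial_x^N\mathsf p_x\|_1\lesssim\sigma_*^{-N}$. Integrating by parts $N$ times in $x$ bounds the total variation distance for one pair by $O((h/\sigma_*)^N)$. We conclude as in (b).

**(d) $\mathcal R_n\gtrsim\Delta^2$ for $b=1$.** Put $C_\Delta=(1-e^{-\Delta})/\Delta$. For $0\le u<1$, let
$$\pi_0(u)=e^{-u\Delta}/C_\Delta,\qquad\pi_1(u)=1+(1+c_0)(\pi_0(u)-1).$$
Define $K_i((j+u)\Delta)=C_\Delta a_j\pi_i(u)$ for $i=0,1$. Both kernels have integral one, and $K_0(t)=e^{-t}1_{\{t\ge0\}}$. Their difference has total variation $O(c_0)$ and $L^1$-norm $O(c_0\Delta)$. So both satisfy Assumption 1 for small $c_0$.

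Let $G_i=\pi_i(u)$ with $u$ uniform on $[0,1)$, and let $\psi$ be the characteristic exponent of the driver with density $\nu_0$. Drive $K_0$ by the Lévy process with exponent $\mathsf E\psi(\cdot\,G_1)$, and drive $K_1$ by the one with exponent $\mathsf E\psi(\cdot\,G_0)$. In both models
$$Z_{j\Delta}=C_\Delta\sum_ia_{j-i}\,\Xi_i,$$
where the $\Xi_i$ are i.i.d. with exponent $\Delta\,\mathsf E\psi(\cdot\,G_0G_1)$, for independent $G_0,G_1$. The two samples therefore have exactly the same law.

On $I'$ the two Lévy densities are the constants $\mathsf E[1/G_i]=1+\operatorname{Var}G_i+O(\Delta^3)$. Since $\operatorname{Var}G_0\sim\Delta^2/12$ and $\operatorname{Var}G_1=(1+c_0)^2\operatorname{Var}G_0$, they differ by an amount of order $\Delta^2$.

Bounds (a)–(d) complete parts 2 and 3. Each of (a)–(c) uses a single kernel, so these three also complete part 4. ∎

### 5.3. Proof of Theorem 3

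By Theorem 1 and the conditions on $\beta$,
$$\sqrt{T'h}\,(\widehat\nu-\nu)=\sqrt{T'h}\,(\widetilde\nu-\mathsf E\widetilde\nu)+O_{\mathrm P}(T^{-c})$$
uniformly on $I$, for some $c>0$. What remains is the classical strong approximation argument, used for Lévy densities by Figueroa-López [9]; see also [11].

On a fixed neighbourhood of $I$, the density $\nu$ is Lipschitz and bounded below. The jump sizes there form a Poisson process of intensity $T'\nu$. By Komlós, Major and Tusnády [14], a centred unit Poisson process on $[0,CT]$ can be coupled with a Brownian motion with uniform error $O_{\mathrm P}(\log T)$. A time change and integration by parts give
$$\sqrt{T'h}\,(\widetilde\nu-\mathsf E\widetilde\nu)(x)=h^{1/2}\int W_h(x-y)\sqrt{\nu(y)}\,d\mathsf B_y+O_{\mathrm P}\Bigl(\frac{\log T}{\sqrt{Th}}\Bigr).$$
The function $y\mapsto W_h(x-y)(\sqrt{\nu(y)}-\sqrt{\nu(x)})$ has total variation $O(1)$. So replacing $\nu(y)$ by $\nu(x)$ costs $O_{\mathrm P}(h^{1/2})$, uniformly in $x$.

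Dudley's entropy bound gives $\mathsf E\|G_h\|_I\lesssim\sqrt{\log T}$, and $\|\widehat\nu/\nu-1\|_I$ is polynomially small. After decreasing $c$, we obtain
$$\Bigl\|\sqrt{T'h/\widehat\nu}\;(\widehat\nu-\nu)\Bigr\|_I=\|G_h\|_I+O_{\mathrm P}(T^{-c}).$$

For a centred, continuous Gaussian process $G$ with unit variance, [6, Corollary 2.1] states that
$$\sup_z\mathrm P\bigl\{\,\bigl|\|G\|_I-z\bigr|\le\delta\bigr\}\le4\delta\,(1+\mathsf E\|G\|_I).$$
Applying this to $G_h/\|W\|_2$ with $\delta=T^{-c/2}$ proves the coverage statement. The bound on the width follows from $c_h(1-\tau)\lesssim\sqrt{\log T}$. ∎
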